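\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ion}{I_{\mathrm{on}}}
\newcommand{\Ioff}{I_{\mathrm{off}}}

\begin{document}

\title{Optimal Shortfall Exponents for Learning in Renewal Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller processes tasks one after another and chooses, for each task, a mode that fixes its duration and reward. Neely determined how fast the expected reward per unit time can approach optimality when the task distribution is unknown. This paper asks how reliable the \emph{realized} reward per unit time can be. We find the largest exponential rate at which a learning algorithm can reduce the probability of finishing $K$ tasks at or below a given target. The rate is the value of a two-phase relative entropy problem. One algorithm attains it for every distribution while keeping the optimal $O(1/\sqrt{K})$ and $O(\log(K)/K)$ expected gaps. An explicit inequality decides whether this rate equals that of a controller who sees all tasks in advance. When the inequality holds, the rate can be reached without knowing the target, although the known Robbins-Monro algorithm can miss it. When it fails, learning reduces the rate by a factor of at most $\kappa$, the largest ratio between two durations available for one task. As the target approaches the optimum this factor improves to $(1+\kappa)^2/(4\kappa)$. Both factors are sharp.
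\end{abstract}

\section{Introduction}

Consider a controller that works through tasks $k\in\{0,1,2,\ldots\}$ without pause. The time spent on task $k$ is called frame $k$. When the frame opens, the task type $S[k]$ is revealed and the controller picks a duration and a reward $(T[k],R[k])$ from a known set $\D(S[k])$. The types are independent and identically distributed (i.i.d.) with an unknown law $P$. After $K$ tasks the controller has earned
\begin{equation}\label{eq:ratio}
\frac{\sum_{k=0}^{K-1}R[k]}{\sum_{k=0}^{K-1}T[k]}
\end{equation}
per unit time. Let $\theta^*(P)$ be the best long run value of this ratio. Neely \cite{neely} gives an algorithm under which \eqref{eq:ratio} converges to $\theta^*(P)$ with probability 1. The corresponding ratio of expectations has a gap of $O(1/\sqrt K)$ in general and $O(\log(K)/K)$ under strong concavity, and neither order can be improved.

Now suppose the operator must earn more than $\gamma$ per unit time to cover running costs, where $\gamma<\theta^*(P)$. Say that a \emph{shortfall} occurs at $K$ if \eqref{eq:ratio} is at most $\gamma$. A controller that cares only about $\gamma$ can maximize $R[k]-\gamma T[k]$ on every frame. It then avoids a shortfall whenever any sequence of decisions does, but it generally does not converge to $\theta^*(P)$. This suggests the question of the present paper:
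\begin{quote}
How small can the shortfall probability be for an algorithm that converges to optimality under every task distribution?
\end{quote}
The question comes from the renewal structure. If all modes of a task had the same duration, taking the largest reward would serve both goals.

\subsection{Prior work}

The parametric objective $R-\theta T$ goes back to fractional programming \cite{dinkelbach}, and online renewal optimization is developed in \cite{neely-tac}. The closest work is \cite{neely}, whose model and Robbins-Monro iteration we use. Later work treats constraints and changing distributions \cite{neely-adaptive}, concave utilities \cite{neely-utility}, and bandit feedback \cite{xu}. Two other natural rules set $\theta$ to the reward per unit time earned so far \cite{mcnamara}\cite{neely-tac}, or to the optimal ratio for the empirical distribution \cite{boursier}. These papers study expected performance or almost sure convergence. The work \cite{boursier} also bounds deviations of its estimate of $\theta^*$. We know of no earlier result on the best exponent for \eqref{eq:ratio} itself.

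Large deviations are known for uncontrolled renewal-reward processes \cite{zamparo} and for the iterates of stochastic approximation \cite{kushner}. Scheduling rules with optimal exponents for queue overflow appear in \cite{stolyar}\cite{lin}. Closer in spirit is the work of Fan and Glynn \cite{fan}, who show that bandit algorithms with optimal expected regret have heavy regret tails. In our problem the tails are exponential, and the optimal orders of the expected gap cost nothing in the exponent beyond what convergence alone costs.

Several tools are borrowed. Combining consistency with a change of measure is the method of Bahadur \cite{bahadur}, also used in \cite{lai}\cite{fan}. Here the alternative measure must change partway through the run. Lemma \ref{lem:cancel} is a version of the weak calibration property of tracking forecasts in \cite{mannor}. Our stationarity test intersects confidence intervals, as in \cite{goldenshluger}. That a large stepsize can be more robust than a statistically efficient one is familiar from $H^\infty$ filtering \cite{hassibi}. The constant $(1+\kappa)^2/(4\kappa)$ is that of the Kantorovich inequality, and it also measures the efficiency lost by averaging with incorrect weights \cite{tukey}.

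\subsection{Our contributions}

Let $\Ioff$ be the shortfall exponent of an offline controller that sees all $K$ tasks in advance. We allow arbitrary type distributions and bounded, possibly nonconvex, decision sets.

\begin{itemize}
\item We determine the best exponent $\Ion$ of a learning algorithm; see \eqref{eq:Ion}. An algorithm that knows $\gamma$ but not $P$ attains it, together with the expected gaps of \cite{neely} (Theorems \ref{thm:mean} and \ref{thm:achieve}). A matching converse holds for every $P$ and every system in which each task has a unique mode of best reward per unit time (Theorem \ref{thm:converse}).

\item We give a necessary and sufficient condition for $\Ion=\Ioff$. Whenever it holds, an algorithm that stores two numbers and knows neither $P$ nor $\gamma$ attains $\Ioff$ (Theorem \ref{thm:free}). The condition holds for all targets near $\theta^*(P)$ in strongly concave systems. The algorithm of \cite{neely} can have a strictly smaller exponent even when the condition holds (Theorem \ref{thm:rm}).

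\item If the durations available for a task differ by a factor of at most $\kappa$, then $\Ion\geq\Ioff/\kappa$. For targets near $\theta^*(P)$ the guaranteed fraction rises to $4\kappa/(1+\kappa)^2$, and this needs no knowledge of the target. Both fractions are sharp (Theorem \ref{thm:price}).

\item Knowledge of the target cannot be removed in general. There is a system in which no algorithm attains $\Ion$ at two targets simultaneously (Theorem \ref{thm:target}).
\end{itemize}

\section{Examples}

\subsection{A run of good luck}\label{sec:luck}

Suppose there are two task types, with decision sets
$$\D(\mbox{good})=\{(1,4),(2,7)\},\qquad \D(\mbox{bad})=\{(1,-2),(2,-1)\}.$$
Bad tasks are rare and the target is $\gamma=2$. Suppose $n$ good tasks are followed by $n/2$ bad ones. An offline controller takes the long mode on good tasks and the short mode on bad tasks, and earns $2.4$ per unit time. It would take $3n/4$ bad tasks to bring it down to the target.

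A learning algorithm sees only good tasks at first. If this continued forever, the short mode would be optimal, so the algorithm must choose it almost always. After $n/2$ bad tasks its ratio is then at most $2+o(1)$. Its decisions were optimal for the first period taken alone, but not for the two periods pooled, as in Simpson's paradox. We show that two-phase histories of this general kind account for the entire cost of learning.

\subsection{Cloud computing with two choices}\label{sec:cloud}

The square root converse in \cite{neely} uses $\D(0)=\{(1,3)\}$ and $\D(1)=\{(1,1),(2,3)\}$, where type 1 has probability $p$. For $p=1/4$ we have $\theta^*=2.5$. Section \ref{sec:two} shows that, among targets in $(2,2.5)$, learning is free exactly for those at or above a critical value near $2.27$. At the hard parameter $p\approx1/2$, with targets near $\theta^*$, the worst case fraction of the offline exponent that can be retained is exactly $24/25$.

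\section{Formulation}

\subsection{Structural assumptions}

Types take values in a Borel set $\Omega_S\subseteq\mathbb{R}^m$. Each $\D(s)\subseteq\mathbb{R}^2$ is nonempty and compact. For $u\in\mathbb{R}$ define
$$h(u,s)=\max_{(t,r)\in\D(s)}\{r-ut\},$$
and call a maximizer \emph{$u$-greedy}. We assume:
\begin{itemize}
\item[(A1)] There are known constants $0<t_{min}\leq t_{max}$ and a known interval $\Theta=[\theta_{min},\theta_{max}]$ such that $t\in[t_{min},t_{max}]$ and $r/t\in\Theta$ for all $s$ and all $(t,r)\in\D(s)$.
\item[(A2)] The function $h(u,\cdot)$ is measurable for each $u$.
\item[(A3)] Exactly one point of each $\D(s)$ maximizes $r/t$.
\end{itemize}
Assumption (A3) is needed only for a boundary case of the converse. It holds in both converse examples of \cite{neely}.

Put $B=t_{max}(\theta_{max}-\theta_{min})$, so that $|r-ut|\leq B$ for $u\in\Theta$. The function $h(\cdot,s)$ is convex with slopes in $[-t_{max},-t_{min}]$. The shortest and longest $u$-greedy durations are the negatives of its one-sided derivatives, so they are measurable in $(u,s)$.

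For a law $Q$ on $\Omega_S$ define $M_Q(u)=\E_Q[h(u,S)]$. The optimal ratio $\theta^*(Q)\in\Theta$ is the unique root of $M_Q$ \cite{neely-tac}\cite{neely}.

\subsection{Optimization goal}

An \emph{algorithm} chooses $(T[k],R[k])\in\D(S[k])$ as a measurable function of $S[0],\ldots,S[k]$ and an independent random seed. It is \emph{consistent} if, for every law $Q$, i.i.d. types with law $Q$ give
\begin{equation}\label{eq:consistent}
\lim_{K\to\infty}\frac{\sum_{k=0}^{K-1}\E_Q[R[k]]}{\sum_{k=0}^{K-1}\E_Q[T[k]]}=\theta^*(Q).
\end{equation}

Fix the true law $P$. A target $\gamma$ is \emph{admissible} if $\gamma<\theta^*(P)$ and $P[h(\gamma,S)<0]>0$. The second condition says that some tasks earn less than $\gamma$ per unit time in every mode. All statements about exponents concern admissible targets, and these lie in $\Theta$. Define
$$X[k]=R[k]-\gamma T[k],\qquad F_K=\Big\{\sum_{k=0}^{K-1}X[k]\leq0\Big\},\qquad e_K=-\frac1K\log\Pr\nolimits_P[F_K].$$
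Thus $F_K$ is the shortfall event. The goal is to make $e_K$ asymptotically as large as possible using a consistent algorithm.

\subsection{Characterizing the exponents}

Let $\KL(Q\|P)$ denote relative entropy. We abbreviate it to $\KL(Q)$ and let $\Q$ be the set of laws for which it is finite. We use the Gibbs formula \cite{dembo}: for bounded measurable $f$,
\begin{equation}\label{eq:gibbs}
-\log\E_P[e^{-f}]=\min_{Q\in\Q}\{\KL(Q)+\E_Q[f]\},
\end{equation}
with the minimum attained at $dQ\propto e^{-f}dP$.

An offline controller suffers a shortfall exactly when $\sum_{k<K}h(\gamma,S[k])\leq0$. By Cram\'er's theorem \cite{dembo} its exponent is
$$\Ioff=\max_{\lambda\geq0}\Lambda(\lambda),\qquad \Lambda(\lambda)=-\log\E_P\big[e^{-\lambda h(\gamma,S)}\big].$$
Hence every algorithm has $\limsup e_K\leq\Ioff$. Admissibility makes $\Lambda$ strictly concave with a unique maximizer $\lambda^*>0$. Define the law $P^*$ by $dP^*/dP=\exp(\Ioff-\lambda^*h(\gamma,\cdot))$. Then $M_{P^*}(\gamma)=\Lambda'(\lambda^*)=0$ and
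\begin{equation}\label{eq:tilt}
\KL(Q\|P^*)=\KL(Q)+\lambda^*M_Q(\gamma)-\Ioff\qquad\forall Q\in\Q.
\end{equation}

Let $x_u(s)$ be the smallest value of $r-\gamma t$ over the $u$-greedy points of $\D(s)$. Then
$$x_u(s)=h(u,s)+(u-\gamma)\tau_u(s)\leq h(\gamma,s),$$
where $\tau_u(s)$ is the longest $u$-greedy duration if $u<\gamma$ and the shortest otherwise. Define
\begin{equation}\label{eq:V}
V(Q)=\E_Q[x_u]=(u-\gamma)\E_Q[\tau_u],\qquad\mbox{where }u=\theta^*(Q).
\end{equation}
Under $Q$, the mean surplus over the target is $V(Q)$ for a controller that optimizes for $Q$ with the least favorable tiebreaking. It is $M_Q(\gamma)\geq V(Q)$ for one that optimizes for the target. The exponents achieved in this paper are
\begin{align}
\Ion&=\inf\big\{w\KL(Q_1)+(1-w)\KL(Q_2)\ :\ wV(Q_1)+(1-w)M_{Q_2}(\gamma)\leq0\big\},\label{eq:Ion}\\
J&=\sup_{\lambda\geq0}\ \inf_{Q\in\Q}\{\KL(Q)+\lambda V(Q)\}.\label{eq:J}
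\end{align}
The infimum in \eqref{eq:Ion} is over $w\in[0,1]$ and $Q_1,Q_2\in\Q$. A triple satisfying its constraint is \emph{feasible}, and the objective is the \emph{cost} of the triple. Finally, for $u\in\Theta$ put
$$\Lambda_u(\lambda)=\inf\{\KL(Q)+\lambda V(Q):Q\in\Q,\ \theta^*(Q)=u\},$$
with $\inf\emptyset=\infty$.

\begin{lem}\label{lem:dual}
We have $J\leq\Ion\leq\Ioff$. Further, for each $u\in\Theta$ there is a $\lambda_u\geq0$ such that $\Lambda(\lambda_u)\geq\Ion$ and $\Lambda_u(\lambda_u)\geq\Ion$.
\end{lem}

\begin{proof}
The choice $w=0$, $Q_2=P^*$ is feasible with cost $\Ioff$. Any feasible triple has $wV(Q_1)+(1-w)V(Q_2)\leq0$, so for each $\lambda\geq0$ its cost is at least $\inf_Q\{\KL(Q)+\lambda V(Q)\}$. This proves the first claim.

Fix $u$ and define two subsets of the plane:
\begin{align*}
C_1&=\{(d,\E_Q[x_u]):Q\in\Q,\ M_Q(u)=0,\ d\geq\KL(Q)\},\\
C_2&=\{(d,M_Q(\gamma)):Q\in\Q,\ d\geq\KL(Q)\}.
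\end{align*}
Both are convex because $\KL$ is convex. Let $C$ be the convex hull of their union. By \eqref{eq:Ion}, every $(d,v)\in C$ with $v\leq0$ has $d\geq\Ion$. Conditioning $P$ on $\{h(\gamma,S)<0\}$ gives a point of $C$ with $v<0$. This is Slater's condition for minimizing $d$ over $C$ subject to $v\leq0$. So there is a multiplier $\lambda_u\geq0$ with $d+\lambda_uv\geq\Ion$ on $C$. Restricting to $C_1$ gives $\Lambda_u(\lambda_u)\geq\Ion$. Restricting to $C_2$ and using \eqref{eq:gibbs} gives $\Lambda(\lambda_u)\geq\Ion$.
\end{proof}

\begin{lem}\label{lem:greedy}
Fix $s\in\Omega_S$ and $u\in\mathbb{R}$.

a) Suppose $v\neq u$ lies in the closed interval between $u$ and $\gamma$. Put $\alpha=(\gamma-v)/(v-u)\geq0$. Then
$$r-\gamma t\leq x_v(s)+\alpha[h(u,s)-(r-ut)]\qquad\forall(t,r)\in\D(s).$$

b) The function $v\mapsto x_v(s)$ is nondecreasing for $v\leq\gamma$ and nonincreasing for $v\geq\gamma$.

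c) We have $\liminf_{v\to u}x_v(s)\geq x_u(s)$. If the $u$-greedy point is unique then $x_v(s)\to x_u(s)$.

d) We have $h(\gamma,s)\leq h(u,s)+(u-\gamma)\tau_\gamma(s)$.
\end{lem}

\begin{proof}
Let $(t',r')$ be a $v$-greedy point attaining $x_v(s)$. Since $\gamma=(1+\alpha)v-\alpha u$,
\begin{align*}
r-\gamma t&=(1+\alpha)(r-vt)-\alpha(r-ut)\\
&\leq(1+\alpha)(r'-vt')-\alpha(r-ut)\\
&=x_v(s)+\alpha[(r'-ut')-(r-ut)].
\end{align*}
Now $r'-ut'\leq h(u,s)$ gives (a). Applying (a) to a $u$-greedy point gives (b). Part (c) holds because $\D(s)$ is compact and limit points of $v$-greedy points are $u$-greedy as $v\to u$. For (d), evaluate $r-ut$ at the $\gamma$-greedy point of duration $\tau_\gamma(s)$.
\end{proof}

\section{An iterative algorithm}

Choose deterministic values $\theta[0],z[0]\in\Theta$. After observing $S[k]$, update
\begin{align}
\theta[k+1]&=\left[\theta[k]+\frac{h(\theta[k],S[k])}{(k+2)t_{min}}\right]_{\theta_{min}}^{\theta_{max}},\label{eq:theta}\\
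z[k+1]&=z[k]+\eta[k]h(z[k],S[k]),\qquad\eta[k]=\frac1{t_{max}\sqrt{k+1}},\label{eq:z}
\end{align}
where the outer brackets in \eqref{eq:theta} denote projection onto $\Theta$. Iteration \eqref{eq:theta} is the one in \cite{neely}, run with the decisions that algorithm would have made. The \emph{tracking variable} $z[k]$ is noisier, but it follows a change in the types within $o(k)$ frames. It stays in $\Theta$ because $\eta[k]t_{max}\leq1$ and
$$-t_{max}(z-\theta_{min})\leq h(z,s)\leq t_{max}(\theta_{max}-z)\qquad\forall z\in\Theta.$$

Put $\delta[k]=(k+1)^{-1/8}$ and $Z[k]=[z[k]-\delta[k],\,z[k]+\delta[k]]$. On frame $k$ the controller takes the shortest $y[k]$-greedy point of $\D(S[k])$. There are two versions of the threshold $y[k]$.

\begin{itemize}
\item \textbf{Algorithm 1 (no target).} Let $y[k]$ be the projection of $\theta[k]$ onto $Z[k]$.
\item \textbf{Algorithm 2 (target $\gamma\in\Theta$).} Call frame $k$ \emph{calm} if the intervals $Z[j]$ with $\sqrt k\leq j\leq k$ have a common point. On calm frames use the threshold of Algorithm 1. On other frames use $y[k]=\gamma$.
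\end{itemize}
In both versions $y[k]\in\Theta$ depends only on $S[0],\ldots,S[k-1]$.

\subsection{Analysis of the tracking variable}

\begin{lem}\label{lem:track}
There is a $c>0$ such that, for i.i.d. types with any law $Q$ and for all $k$,
$$\Pr\nolimits_Q[\theta^*(Q)\notin Z[k]]\leq2\exp(-c(k+1)^{1/4}).$$
\end{lem}

\begin{proof}
Put $\Delta_k=z[k]-\theta^*(Q)$. We have $M_Q(z[k])=-a_k\Delta_k$ for some $a_k\in[t_{min},t_{max}]$ determined by the past. Thus
$$\Delta_{k+1}=(1-\eta[k]a_k)\Delta_k+\eta[k]\xi_k,$$
where, given the past, $\xi_k$ has mean zero and lies in an interval of length $2B$. Also $0\leq1-\eta[k]a_k\leq1-\eta[k]t_{min}$. Hoeffding's lemma gives, for all real $\beta$,
$$\E[\cosh(\beta\Delta_{k+1})]\leq e^{\beta^2\eta[k]^2B^2/2}\,\E[\cosh(\beta(1-\eta[k]t_{min})\Delta_k)].$$
By induction $\E[\cosh(\beta\Delta_k)]\leq e^{\beta^2v_k/2}$, where
$$v_0=(\theta_{max}-\theta_{min})^2,\qquad v_{k+1}=(1-\eta[k]t_{min})v_k+\eta[k]^2B^2.$$
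If $C\geq2B^2/t_{min}$ and $v_k\leq C\eta[k]$, then $v_{k+1}\leq C\eta[k](1-\eta[k]t_{min}/2)$. This is at most $C\eta[k+1]$ beyond an index that does not depend on $C$. Choosing $C$ to cover the earlier indices gives $v_k\leq C\eta[k]$ for all $k$. The Chernoff bound $\Pr[|\Delta_k|>\delta[k]]\leq2\exp(-\delta[k]^2/(2v_k))$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:cancel}
For each Lipschitz function $g:\Theta\to\mathbb{R}$ there is a constant $C_g$ such that, for every sequence of types and every $K$,
$$\left|\sum_{k=0}^{K-1}g(z[k])h(z[k],S[k])\right|\leq C_g\sqrt K.$$
\end{lem}

\begin{proof}
Let $G$ be an antiderivative of $g$. By \eqref{eq:z} and Taylor's theorem,
$$g(z[k])h(z[k],S[k])=\frac{G(z[k+1])-G(z[k])}{\eta[k]}+O(\eta[k]).$$
The error terms sum to $O(\sqrt K)$. Since $1/\eta[k]$ increases, summation by parts bounds the sum of the remaining terms in absolute value by $2\max|G|/\eta[K-1]=O(\sqrt K)$.
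\end{proof}

\subsection{Expected performance}

Fix a law $Q$ and write $\theta^*=\theta^*(Q)$. Let $\overline{\mathcal{A}}$ be the closure of the set of achievable values of $(\E_Q[T[0]],\E_Q[R[0]])$, and let $(t^*,r^*)\in\overline{\mathcal{A}}$ have $r^*/t^*=\theta^*$. The strong concavity condition of \cite{neely} is that, for some $c_0>0$,
\begin{equation}\label{eq:curv}
r\leq\theta^*t-\frac{c_0}2(t-t^*)^2\qquad\forall(t,r)\in\overline{\mathcal{A}}.
\end{equation}

\begin{thm}\label{thm:mean}
(Expected performance) Algorithms 1 and 2 are consistent. The gap in \eqref{eq:consistent} is $O(1/\sqrt K)$, and it is $O(\log(K)/K)$ under \eqref{eq:curv}.
\end{thm}

\begin{proof}
Lemma 6 of \cite{neely} states that \eqref{eq:theta} satisfies $\E[(\theta[k]-\theta^*)^2]\leq B^2/(kt_{min}^2)$ for $k\geq1$. Suppose $\theta^*\in Z[j]$ for all $\sqrt k\leq j\leq k$. Then frame $k$ is calm and $|y[k]-\theta^*|\leq|\theta[k]-\theta^*|$. By Lemma \ref{lem:track} the supposition fails with probability at most $2(k+1)\exp(-ck^{1/8})$. Hence $\E[(y[k]-\theta^*)^2]=O(1/k)$.

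The rest follows the argument of \cite{neely}. Let $(t_k,r_k)\in\overline{\mathcal{A}}$ be the conditional mean of $(T[k],R[k])$ given the past. Greediness gives $r_k-y[k]t_k\geq r^*-y[k]t^*$, so
$$0\leq\theta^*t_k-r_k\leq|y[k]-\theta^*|\cdot|t_k-t^*|.$$
The right side has mean $O(1/\sqrt k)$. Under \eqref{eq:curv} this inequality implies $|t_k-t^*|\leq2|y[k]-\theta^*|/c_0$, and the mean becomes $O(1/k)$. Sum over $k$ and divide by $\sum_{k<K}\E[T[k]]\geq Kt_{min}$.
\end{proof}

\subsection{Technical lemma}

Lemma \ref{lem:cancel} lets us add multiples of $h(z[k],S[k])$ to $X[k]$ at negligible total cost. The next lemma chooses the multiple when $z[k]$ is near a given point.

\begin{lem}\label{lem:local}
Fix $u\in\Theta$, $\lambda\geq0$ and a real number $c<\Lambda_u(\lambda)$. There are $g\in\mathbb{R}$, $\rho>0$ and a bounded measurable function $Y$ with $\E_P[e^{-Y}]\leq e^{-c}$ such that
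\begin{equation}\label{eq:local}
Y(s)\leq\lambda(r-\gamma t)+gh(z,s)
\end{equation}
whenever $|z-u|\leq\rho$ and $(t,r)\in\D(s)$ is $y$-greedy for some $y\in[u-\rho,u+\rho]\cup\{\gamma\}$.
\end{lem}

\begin{proof}
Put $\phi(g)=\E_P[\exp(-\lambda x_u(S)-gh(u,S))]$. We first find $g$ with $\phi(g)<e^{-c}$.
\begin{itemize}
\item Case 1: $h(u,S)$ takes both signs with positive probability. Then $\phi$ has a minimizer $g$. Let $dQ\propto\exp(-\lambda x_u-gh(u,\cdot))dP$. The equation $\phi'(g)=0$ says that $\theta^*(Q)=u$. By \eqref{eq:gibbs}, $-\log\phi(g)=\KL(Q)+\lambda V(Q)>c$.
\item Case 2: Otherwise, sending $g$ to $+\infty$ or $-\infty$ makes $\phi(g)$ tend to $\phi_0=\E_P[e^{-\lambda x_u}1_{\{h(u,S)=0\}}]$. If $\phi_0=0$ we are done. If not, the law $dQ=\phi_0^{-1}e^{-\lambda x_u}1_{\{h(u,\cdot)=0\}}dP$ has $\theta^*(Q)=u$, and $-\log\phi_0=\KL(Q)+\lambda V(Q)>c$.
\end{itemize}
With this $g$ define
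$$Y(s)=\lambda\min\{x_{u-\rho}(s),x_{u+\rho}(s)\}+gh(u,s)-|g|t_{max}\rho.$$
Inequality \eqref{eq:local} follows from Lemma \ref{lem:greedy}b and the Lipschitz property of $h(\cdot,s)$. Lemma \ref{lem:greedy}c and the reverse Fatou lemma give $\limsup_{\rho\downarrow0}\E_P[e^{-Y}]\leq\phi(g)$. So a small $\rho$ works.
\end{proof}

\subsection{Online performance theorem}

\begin{thm}\label{thm:achieve}
(Shortfall exponents) For every law $P$ and every admissible $\gamma$:

a) Algorithm 1 has $\liminf_{K\to\infty}e_K\geq J$.

b) Algorithm 2 with target $\gamma$ has $\liminf_{K\to\infty}e_K\geq\Ion$.
\end{thm}

\begin{proof}
(Part a): Fix $c<J$. There is a $\lambda\geq0$ with $\Lambda_u(\lambda)>c$ for all $u\in\Theta$. Apply Lemma \ref{lem:local} at each $u$. By compactness there are finitely many points $u_i$, with data $(g_i,\rho_i,Y_i)$, such that the intervals $\{z:|z-u_i|<\rho_i/2\}$ cover $\Theta$. Let $\{\psi_i\}$ be a Lipschitz partition of unity subordinate to this cover. Put
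$$g(z)=\sum_i\psi_i(z)g_i,\qquad W[k]=\lambda X[k]+g(z[k])h(z[k],S[k]).$$
For all $k$ large enough that $\delta[k]\leq\min_i\rho_i/2$,
\begin{align*}
\E\big[e^{-W[k]}\mid S[0],\ldots,S[k-1]\big]
&\overset{(a)}{\leq}\E\Big[e^{-\sum_i\psi_i(z[k])Y_i(S[k])}\,\Big|\,S[0],\ldots,S[k-1]\Big]\\
&\overset{(b)}{\leq}\sum_i\psi_i(z[k])\E_P[e^{-Y_i}]\leq e^{-c},
\end{align*}
where (a) uses \eqref{eq:local} and $|y[k]-z[k]|\leq\delta[k]$; (b) uses convexity and the independence of $S[k]$ from the past. Thus $\E[\exp(-\sum_{k<K}W[k])]=O(e^{-cK})$. On $F_K$, Lemma \ref{lem:cancel} gives $\sum_{k<K}W[k]\leq C_g\sqrt K$. Markov's inequality yields $\Pr[F_K]\leq\exp(-cK+O(\sqrt K))$.

(Part b): Fix $c<\Ion$. At each $u\in\Theta$ apply Lemma \ref{lem:local} with the multiplier $\lambda_u$ of Lemma \ref{lem:dual}. Choose a finite cover as before, with data $(u_i,\lambda_i,g_i,\rho_i,Y_i)$. Put $n=\lceil\sqrt K\rceil$ and take $K$ so large that $n<K$ and $3\delta[n]\leq\min_i\rho_i/2$.

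Let $N$ be the last calm frame in $\{n,\ldots,K-1\}$, with $N=n-1$ if there is none. Choose $i$ with $|z[N]-u_i|<\rho_i/2$. If $N\geq n$ then $Z[n],\ldots,Z[N]$ share a point, because $\sqrt N\leq n$. So for $n\leq k\leq N$ we have $|z[k]-z[N]|\leq2\delta[n]$, and either $y[k]=\gamma$ or $|y[k]-z[N]|\leq3\delta[n]$. By \eqref{eq:local},
$$Y_i(S[k])\leq\lambda_iX[k]+g_ih(z[k],S[k])\qquad\forall k\in\{n,\ldots,N\}.$$
For $N<k<K$ the frame is not calm, so $X[k]=h(\gamma,S[k])$. On $F_K$ we have $\sum_{k=n}^{K-1}X[k]\leq nB$. Lemma \ref{lem:cancel} with $g\equiv1$ gives $|\sum_{k=n}^Nh(z[k],S[k])|=O(\sqrt K)$. Therefore, for a constant $C$, the event $F_K$ implies that some pair $(i,N)$ satisfies
\begin{equation}\label{eq:union}
\sum_{k=n}^NY_i(S[k])+\sum_{k=N+1}^{K-1}\lambda_ih(\gamma,S[k])\leq C\sqrt K.
\end{equation}
For a deterministic pair $(i,N)$, the left side has $K-n$ independent terms. Each term $W$ has $\E[e^{-W}]\leq e^{-c}$, by the choice of $Y_i$ and because $\Lambda(\lambda_i)\geq\Ion$. So \eqref{eq:union} has probability at most $\exp(C\sqrt K-c(K-n))$. A union bound over the $O(K)$ pairs completes the proof.
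\end{proof}

\section{Matching converse}

\subsection{Two-phase change of measure}

The \emph{two-phase law} $(w,Q_1,Q_2)$ on $K$ tasks makes the types independent, with law $Q_1$ on the first $\lfloor wK\rfloor$ frames and law $Q_2$ on the rest.

\begin{lem}\label{lem:change}
Fix an algorithm. If the probability of $F_K$ under the two-phase law $(w,Q_1,Q_2)$ tends to 1, then
$$\limsup_{K\to\infty}e_K\leq w\KL(Q_1)+(1-w)\KL(Q_2).$$
\end{lem}

\begin{proof}
Let $q_K$ be that probability and put $n=\lfloor wK\rfloor$. The seed has the same law in both experiments. The data processing inequality, applied to the indicator of $F_K$, gives
$$n\KL(Q_1)+(K-n)\KL(Q_2)\geq q_KKe_K-\log2.$$
Divide by $K$.
\end{proof}

\subsection{What consistency forces}

\begin{lem}\label{lem:force}
Fix a consistent algorithm, $Q_1\in\Q$ and $\epsilon>0$. There is a law $Q'$ with $\KL(Q')\leq\KL(Q_1)+\epsilon$ such that
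$$\lim_{n\to\infty}\Pr\nolimits_{Q'}\left[\frac1n\sum_{k=0}^{n-1}X[k]\leq V(Q_1)+\epsilon\right]=1.$$
\end{lem}

\begin{proof}
Consider any law $Q'$ and put $u'=\theta^*(Q')$. The terms $h(u',S[k])-(R[k]-u'T[k])$ are nonnegative. By \eqref{eq:consistent} and $M_{Q'}(u')=0$, the sum of the first $n$ has mean $o(n)$. So Lemma \ref{lem:greedy}a, Markov's inequality and the law of large numbers give
\begin{equation}\label{eq:force}
\frac1n\sum_{k=0}^{n-1}X[k]\leq\E_{Q'}[x_v]+o(1)\quad\mbox{in probability under }Q'
\end{equation}
for each $v$ strictly between $u'$ and $\gamma$.

Put $u=\theta^*(Q_1)$ and $H=\{s:(u-\gamma)h(u,s)>0\}$.
\begin{itemize}
\item Case 1: $u=\gamma$. Take $Q'=Q_1$. The claim follows from $X[k]\leq h(\gamma,S[k])$ and $M_{Q_1}(\gamma)=0=V(Q_1)$.
\item Case 2: $u\neq\gamma$ and $P(H)>0$. Take $Q'=(1-\zeta)Q_1+\zeta P(\cdot|H)$ with $\zeta\in(0,1)$. Then $M_{Q'}(u)$ has the sign of $u-\gamma$, so $u$ lies strictly between $u'$ and $\gamma$. Use \eqref{eq:force} with $v=u$. As $\zeta\downarrow0$ we have $\E_{Q'}[x_u]\to V(Q_1)$, and convexity gives $\limsup\KL(Q')\leq\KL(Q_1)$.
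\item Case 3: $u\neq\gamma$ and $P(H)=0$. Then $Q_1(H)=0$. Under $Q_1$ the variable $h(u,S)$ has one sign and mean zero, so it vanishes almost surely. When $h(u,s)=0$, the $u$-greedy points are exactly the maximizers of $r/t$, and (A3) says there is only one. Lemma \ref{lem:greedy}c and bounded convergence give $\E_{Q_1}[x_v]\to V(Q_1)$ as $v\to u$. Use \eqref{eq:force} with $Q'=Q_1$ and $v$ close to $u$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completing the converse}

\begin{thm}\label{thm:converse}
Every consistent algorithm, including one designed with knowledge of $P$ and $\gamma$, has $\limsup_{K\to\infty}e_K\leq\Ion$. In particular, Algorithm 2 has $e_K\to\Ion$ and is optimal for every $P$ under which its target is admissible.
\end{thm}

\begin{proof}
We first check that the constraint in \eqref{eq:Ion} can be made strict without changing the infimum. Let $Q_0$ be $P$ conditioned on $\{h(\gamma,S)<0\}$. Given a feasible triple and $\zeta\in(0,1)$, define $w'$ and $Q_2'$ by
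$$w'=(1-\zeta)w,\qquad(1-w')Q_2'=(1-\zeta)(1-w)Q_2+\zeta Q_0.$$
The triple $(w',Q_1,Q_2')$ is strictly feasible. By convexity its cost exceeds the original cost by at most $\zeta\KL(Q_0)$.

Now fix a strictly feasible triple $(w,Q_1,Q_2)$ and any $\epsilon>0$ with $wV(Q_1)+(1-w)M_{Q_2}(\gamma)+\epsilon<0$. Take $Q'$ from Lemma \ref{lem:force} and run the algorithm under the two-phase law $(w,Q',Q_2)$. By causality, Lemma \ref{lem:force} applies to the first phase. In the second phase use $X[k]\leq h(\gamma,S[k])$ and the law of large numbers. It follows that $F_K$ has probability tending to 1. By Lemma \ref{lem:change}, $\limsup e_K$ is at most the cost of the triple plus $\epsilon$. Let $\epsilon\downarrow0$ and minimize over triples. The last statement follows from Theorems \ref{thm:mean} and \ref{thm:achieve}.
\end{proof}

\section{When learning is free}

\subsection{An exact criterion}

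\begin{thm}\label{thm:free}
For a law $P$ and an admissible target $\gamma$, the following are equivalent.

i) Some consistent algorithm has $\limsup_{K\to\infty}e_K=\Ioff$.

ii) $\Ion=\Ioff$.

iii) For all $Q\in\Q$,
\begin{equation}\label{eq:criterion}
\lambda^*[M_Q(\gamma)-V(Q)]\leq\KL(Q\|P^*).
\end{equation}

iv) Algorithm 1, which knows neither $P$ nor $\gamma$, has $e_K\to\Ioff$.
\end{thm}

\begin{proof}
Theorem \ref{thm:converse} and Lemma \ref{lem:dual} show that (i) implies (ii). By \eqref{eq:tilt}, statement (iii) says that
\begin{equation}\label{eq:crit2}
\KL(Q)+\lambda^*V(Q)\geq\Ioff\qquad\forall Q\in\Q.
\end{equation}
Under (ii), each multiplier in Lemma \ref{lem:dual} has $\Lambda(\lambda_u)\geq\Ioff$. The maximizer of $\Lambda$ is unique, so $\lambda_u=\lambda^*$ for all $u$. Hence $\Lambda_u(\lambda^*)\geq\Ioff$ for all $u$, which is \eqref{eq:crit2}. Next, \eqref{eq:crit2} gives $J\geq\Ioff$, so (iv) follows from Theorem \ref{thm:achieve}a. Finally, (iv) implies (i) by Theorem \ref{thm:mean}.
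\end{proof}

\subsection{Strongly concave curvature}

\begin{cor}\label{cor:smooth}
Suppose $M_P$ has a Lipschitz derivative in a neighborhood of $\theta^*(P)$. Then Algorithm 1 attains $\Ioff$ at every admissible target sufficiently close to $\theta^*(P)$.
\end{cor}

By conjugate duality, the hypothesis holds when the upper boundary of $\overline{\mathcal{A}}$ is a strongly concave function, as in the curved example of \cite{neely}. This is somewhat more than \eqref{eq:curv}, which asks for curvature at one point. The hypothesis also holds for finitely many types and modes when there is no tie at $\theta^*(P)$.

\begin{proof}
Put $\ell_u=h(\gamma,\cdot)-x_u$. Lemma \ref{lem:greedy}d gives
$$0\leq\ell_u\leq(u-\gamma)(\tau_\gamma-\tau_u)\leq B\qquad\forall u\in\Theta.$$
Where $M_P$ is differentiable we have $\E_P[\tau_u]=-M_P'(u)$. So there is an $L$ such that $\E_P[\ell_u]\leq L(u-\gamma)^2$ for all $u\in\Theta$ and all $\gamma$ near $\theta^*(P)$. For $u$ outside the given neighborhood this uses only that $|u-\gamma|$ is bounded below.

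Fix $Q\in\Q$ and put $u=\theta^*(Q)$ and $d=\KL(Q\|P^*)$. Since $M_{P^*}(\gamma)=0$, Pinsker's inequality gives
$$t_{min}|u-\gamma|\leq|M_Q(\gamma)|\leq B\sqrt{2d}.$$
Therefore
\begin{align*}
M_Q(\gamma)-V(Q)=\E_Q[\ell_u]
&\overset{(a)}{\leq}Bd+B\log\E_{P^*}[e^{\ell_u/B}]\\
&\overset{(b)}{\leq}Bd+2e^{2\lambda^*B}\E_P[\ell_u]\\
&\leq\big(B+4e^{2\lambda^*B}LB^2/t_{min}^2\big)d,
\end{align*}
where (a) is \eqref{eq:gibbs} with base law $P^*$; (b) uses $e^x\leq1+2x$ on $[0,1]$ and $dP^*/dP\leq e^{2\lambda^*B}$. Thus \eqref{eq:criterion} holds once $\lambda^*$ is small.

It remains to show that $\lambda^*\to0$ as $\gamma\uparrow\theta^*(P)$. If admissible targets exist, then $h(\theta^*(P),S)$ is nonconstant with mean zero. So for each fixed $\lambda>0$, Jensen's inequality and continuity give $\Lambda(\lambda)<0$ for $\gamma$ near $\theta^*(P)$. Concavity then gives $\lambda^*<\lambda$.
\end{proof}

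\subsection{Two choices}\label{sec:two}

Take the system of Section \ref{sec:cloud} with $0<p<1/2$, so that $\theta^*=3-2p$. Let $\gamma=2+b$ with $0<b<1-2p$. Then $h(\gamma,0)=3-\gamma$ and $h(\gamma,1)=1-\gamma$. So $P^*$ is Bernoulli with parameter $(1-b)/2$, and
$$\lambda^*=\frac12\log\frac{(1-b)(1-p)}{(1+b)p}.$$
Let $Q$ be Bernoulli with parameter $q$. The long mode is $\theta^*(Q)$-greedy exactly when $q\geq1/2$. Hence $M_Q(\gamma)-V(Q)$ equals $qb$ for $q\geq1/2$ and is zero otherwise. By convexity $\KL(Q\|P^*)/q$ increases for $q\geq(1-b)/2$, so \eqref{eq:criterion} need only be checked at $q=1/2$. Learning is therefore free if and only if
$$\frac12\log\frac{(1-b)(1-p)}{(1+b)p}\leq\frac{-\log(1-b^2)}{b}.$$
As $b$ runs from $0$ to $1-2p$, the left side decreases to zero and the right side increases from zero. So there is exactly one critical target in $(2,\theta^*)$. Below it, within this interval, every consistent algorithm is exponentially less reliable than the offline controller.

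\subsection{The tracking variable is needed}

\begin{thm}\label{thm:rm}
There is a strongly concave system with two types, and an admissible target, for which Algorithm 1 has $e_K\to\Ioff$ while the algorithm of \cite{neely} has $\limsup e_K<\Ioff$. The latter algorithm uses $y[k]=\theta[k]$, here with $t_{min}$ equal to the true minimum duration.
\end{thm}

\begin{proof}
Fix a small $\epsilon\in(0,1/20]$. Let $s\in\{-1,1\}$ and
$$\D(s)=\{(1-\epsilon v,\ s-\epsilon v^2/2):v\in[-1,1]\}.$$
Take $t_{min}=1-\epsilon$, $\Theta=[-2,2]$ and $\gamma=0$. Since $r-ut=s-u+\epsilon(uv-v^2/2)$, the $u$-greedy choice is $v=[u]_{-1}^1$. Thus $h(0,s)=s$ and $P^*$ is uniform. Choose $P$ so that
$$\lambda^*=\tfrac12\log\big(P[S=1]/P[S=-1]\big)=0.9/\epsilon.$$

For a law $Q$, put $u=\theta^*(Q)$ and $v=[u]_{-1}^1$. Then $\E_Q[S]=u-\epsilon(uv-v^2/2)$, so $|\E_Q[S]|\geq(1-\epsilon)|v|$. Using $(1-\epsilon)^2\geq0.9$ and Pinsker's inequality,
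$$\lambda^*[M_Q(0)-V(Q)]=0.45v^2\leq(\E_Q[S])^2/2\leq\KL(Q\|P^*).$$
So Algorithm 1 attains $\Ioff$ by Theorem \ref{thm:free}.

Now let $y[k]=\theta[k]$. Put $\mu[k]=(\theta[0]+\sum_{j<k}S[j])/(k+1)\in\Theta$, so that
$$\mu[k+1]=\mu[k]+(S[k]-\mu[k])/(k+2).$$
We have $|h(u,s)/t_{min}-(s-u)|\leq6\epsilon$ for $u\in\Theta$. Induction in \eqref{eq:theta} gives $|\theta[k]-\mu[k]|\leq6\epsilon$.

Take $w=0.01$. Let $Q_1$ be the point mass at $1$, and let $Q_2$ have mean $\nu$, where $w+(1-w)\nu=0.95w\epsilon$. Under this two-phase law, $\mu[\lfloor xK\rfloor]$ converges in probability to 1 for $0<x\leq w$, and to $\frac{w(1-x)}{(1-w)x}+O(\epsilon)$ for $w<x\leq1$. Since $X[k]=S[k]-\frac\epsilon2([\theta[k]]_{-1}^1)^2$, with probability tending to 1 we have
$$\frac1K\sum_{k=0}^{K-1}X[k]\leq0.95w\epsilon-\frac\epsilon2\left[w+\frac{w^2}{(1-w)^2}\int_w^1\frac{(1-x)^2}{x^2}dx\right]+O(\epsilon^2).$$
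The integral equals $1/w-w+2\log w$, so the bracket exceeds $1.92w$. The right side is therefore negative for small $\epsilon$. Also $\KL(Q_2\|P^*)\leq\nu^2\leq w^2/(1-w)^2$. Lemma \ref{lem:change} and \eqref{eq:tilt} give
\[
\limsup_{K\to\infty}e_K\leq\Ioff+w\log2+\frac{w^2}{1-w}-0.855w<\Ioff-0.001.\qedhere
\]
\end{proof}

The second half of the proof uses only that the threshold stays within $O(\epsilon)+o(1)$ of the running mean of the types. So the same conclusion holds for the running ratio rule of \cite{mcnamara}\cite{neely-tac} and for the empirical distribution rule of \cite{boursier}.

\section{The price of learning}

\subsection{Sharp bounds}

For $\kappa\geq1$ define
$$I(\kappa)=\max_{\lambda\geq0}\min\{\Lambda(\lambda),\Lambda(\kappa\lambda)\}.$$
Taking $\lambda=\lambda^*/\kappa$ and using concavity gives $I(\kappa)\geq\Ioff/\kappa$. Let $T_{min}$ and $T_{max}$ be the means under $P$ of the shortest and longest durations in $\D(S)$.

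\begin{thm}\label{thm:price}
a) Suppose the durations within each $\D(s)$ differ by a factor of at most $\kappa$. Then
$$\Ion\geq I(\kappa)\geq\Ioff/\kappa,\qquad J\geq I(\kappa^2)\geq\Ioff/\kappa^2.$$

b) Consider a sequence of systems, laws and admissible targets with common constants in (A1). Suppose $\theta^*(P)-\gamma\to0$, the variance of $h(\gamma,S)$ is bounded away from zero, and $\limsup T_{max}/T_{min}\leq\kappa$. Then
$$\liminf\frac{\Ion}{\Ioff}\geq\liminf\frac J{\Ioff}\geq\frac{4\kappa}{(1+\kappa)^2}.$$

c) For every $\kappa>1$, the constants $1/\kappa$ in (a) and $4\kappa/(1+\kappa)^2$ in (b) are the best possible for $\Ion/\Ioff$, even with two types and two modes.
\end{thm}

\begin{proof}
For $Q\in\Q$ put $u=\theta^*(Q)$ and $a(Q)=\E_Q[\tau_u]/\E_Q[\tau_\gamma]$. Lemma \ref{lem:greedy}d gives $M_Q(\gamma)\leq(u-\gamma)\E_Q[\tau_\gamma]$. So \eqref{eq:V} gives $V(Q)\geq a(Q)M_Q(\gamma)$, and \eqref{eq:gibbs} yields
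\begin{equation}\label{eq:weight}
\KL(Q)+\mu V(Q)\geq\Lambda(a(Q)\mu)\qquad\forall\mu\geq0.
\end{equation}
We repeatedly use the fact that the concave function $\Lambda$ takes its minimum over an interval at an endpoint.

(Part a): Here $a(Q)\in[1/\kappa,\kappa]$. Fix $\lambda\geq0$. With $\mu=\kappa\lambda$ we have $a(Q)\mu\in[\lambda,\kappa^2\lambda]$ for all $Q$, which proves $J\geq I(\kappa^2)$. Next take a feasible triple and put $a=a(Q_1)$. By \eqref{eq:weight} and \eqref{eq:gibbs}, its cost is at least $w\Lambda(a\mu)+(1-w)\Lambda(\mu)$ for every $\mu\geq0$. The choice $\mu=\lambda/\min\{1,a\}$ puts both arguments in $[\lambda,\kappa\lambda]$. This proves $\Ion\geq I(\kappa)$.

(Part b): Let $\bar h$ and $\sigma^2$ be the mean and variance of $h(\gamma,S)$. Then $0<\bar h\leq t_{max}(\theta^*(P)-\gamma)\to0$. Boundedness gives $\Lambda(\lambda)=\bar h\lambda-\sigma^2\lambda^2/2+O(\lambda^3)$ uniformly along the sequence. By concavity it follows that $\Ioff\sim\bar h^2/(2\sigma^2)$ and
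\begin{equation}\label{eq:parabola}
\Lambda(\ell\bar h/\sigma^2)/\Ioff\to2\ell-\ell^2\quad\mbox{locally uniformly in }\ell\geq0.
\end{equation}
Fix $\kappa'>\kappa$. Put
$$\lambda=\frac{2\bar h}{(1+\kappa')\sigma^2},\qquad d=\Ioff+\lambda Bt_{max}/t_{min},$$
so that $d\to0$. Let $a_-$ and $a_+$ be the infimum and supremum of $a(Q)$ over laws with $\KL(Q)\leq d$. By Pinsker's inequality, uniformly over these laws,
$$T_{min}-o(1)\leq\E_Q[\tau_u]\leq T_{max}+o(1),\qquad\E_Q[\tau_\gamma]=\E_P[\tau_\gamma]+o(1).$$
Hence $a_+/a_-\leq\kappa'$ eventually. Use the multiplier $\mu=\lambda/a_-\leq\lambda t_{max}/t_{min}$ in \eqref{eq:J}. If $\KL(Q)\leq d$, then \eqref{eq:weight} gives
$$\KL(Q)+\mu V(Q)\geq\min\{\Lambda(\lambda),\Lambda(\kappa'\lambda)\}.$$
If $\KL(Q)>d$, then $\KL(Q)+\mu V(Q)\geq d-\mu B\geq\Ioff$. By \eqref{eq:parabola}, $\liminf J/\Ioff\geq4\kappa'/(1+\kappa')^2$. Let $\kappa'\downarrow\kappa$.

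(Part c): Let $S$ equal $-1$ with probability $p>0$ and $b>0$ otherwise, with $\E_P[S]>0$. We build a system with $\gamma=0$ and $h(0,s)=s$, so that $\Lambda(\lambda)=-\log\E_P[e^{-\lambda S}]$. There is a $\lambda$ with $\lambda<\lambda^*<\kappa\lambda$ and $\Lambda(\lambda)=\Lambda(\kappa\lambda)=I(\kappa)$. Let
$$dQ_1\propto e^{-\kappa\lambda s}dP,\qquad dQ_2\propto e^{-\lambda s}dP.$$
Put $u=\E_{Q_1}[S]=\Lambda'(\kappa\lambda)\in(-1,0)$ and $\nu=\E_{Q_2}[S]=\Lambda'(\lambda)>0$. Define
$$\D(s)=\{(1,s),\ (\kappa,\ s+(\kappa-1)u)\}.$$
Indeed $h(0,s)=s$, and (A3) holds because $s\neq u$. Both modes are $u$-greedy with $h(u,s)=s-u$. So $\theta^*(Q_1)=u$ and $V(Q_1)=\kappa u$. Choose $w$ with $w\kappa u+(1-w)\nu=0$. The triple $(w,Q_1,Q_2)$ is feasible, and by \eqref{eq:gibbs} its cost is
$$w[\Lambda(\kappa\lambda)-\kappa\lambda u]+(1-w)[\Lambda(\lambda)-\lambda\nu]=I(\kappa).$$
With part (a), this shows $\Ion=I(\kappa)$ in this system.

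First let $b=1$ and $p\uparrow1/2$. The hypotheses of (b) hold, and \eqref{eq:parabola} gives
$$I(\kappa)/\Ioff\to\max_{\ell\geq0}\min\{2\ell-\ell^2,\ 2\kappa\ell-\kappa^2\ell^2\}=4\kappa/(1+\kappa)^2.$$
Next fix $b$ and let $L=\log(1/p)\to\infty$. Then $\Lambda(\lambda)=\min\{b\lambda,L-\lambda\}+O(1)$ uniformly in $\lambda$. So $I(\kappa)=bL/(\kappa+b)+O(1)$ and $\Ioff=bL/(1+b)+O(1)$. Their ratio tends to $(1+b)/(\kappa+b)$, which approaches $1/\kappa$ as $b\downarrow0$.
\end{proof}

\subsection{The target must be known in general}

\begin{thm}\label{thm:target}
In the system of Section \ref{sec:luck}, let bad tasks have a sufficiently small probability $p>0$. Every consistent algorithm has $\liminf e_K<\Ion$ for at least one of the targets $\gamma=2$ and $\gamma=0$.
\end{thm}

\begin{proof}
Put $L=\log(1/p)$. The two good modes tie at threshold 3, and the two bad modes tie at threshold 1. Take a feasible triple and put $u=\theta^*(Q_1)$. Let $a$ and $b=1-a$ be the masses of good and bad tasks under $wQ_1+(1-w)Q_2$, and let $b_1=wQ_1(\mbox{bad})$. The cost of the triple is at least $bL-\log2$.

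For $\gamma=2$, feasibility gives $2a-4b\leq0$ if $u>1$, and $3a-5b\leq0$ if $u\leq1$. In both cases $b\geq a/2$.

For $\gamma=0$ there are three cases.
\begin{itemize}
\item If $u\geq3$, then $M_{Q_1}(3)\geq0$ gives $b_1\leq a/5$, and feasibility gives $4a-b-b_1\leq0$.
\item If $1\leq u<3$, then $M_{Q_1}(1)\geq0$ gives $b_1\leq5a/3$, and feasibility gives $7a-b-b_1\leq0$.
\item If $u<1$, feasibility gives $7a-b\leq0$.
\end{itemize}
In all three $b\geq3.8a$. Therefore
\begin{equation}\label{eq:two-targets}
\Ion\geq\frac{0.5}{1.5}L-\log2\ \mbox{ at }\gamma=2,\qquad\Ion\geq\frac{3.8}{4.8}L-\log2\ \mbox{ at }\gamma=0.
\end{equation}

Now give a consistent algorithm $n$ good tasks followed by bad tasks, where $n$ is a multiple of 100. By consistency under the point mass on good tasks, with probability tending to 1 it uses the long mode on at most $0.01n$ of the good tasks. Suppose it does. If it uses the long mode on at least $0.05n$ of the first $0.49n$ bad tasks, its total surplus over $\gamma=2$ at $K=1.49n$ is at most
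$$2.01n-1.96n-0.05n=0.$$
Otherwise it uses the short mode on at least $0.44n$ bad tasks, and its total surplus over $\gamma=0$ at $K=4.7n$ is at most
$$4.03n-3.7n-0.44n<0.$$
So one of these two shortfalls has conditional probability at least $1/3$ for infinitely many $n$. Multiply by the probability of the type sequence. For $p\leq1/2$ this gives
$$\liminf e_K\leq\frac{0.49}{1.49}L+\log2\ \mbox{ at }\gamma=2\qquad\mbox{or}\qquad\liminf e_K\leq\frac{3.7}{4.7}L+\log2\ \mbox{ at }\gamma=0.$$
For large $L$ each bound is below its counterpart in \eqref{eq:two-targets}.
\end{proof}

\subsection{Discussion}

An exponent $I$ means that about $\log(1/\delta)/I$ tasks are needed to bring the shortfall probability down to a small level $\delta$. Theorem \ref{thm:price} therefore bounds the factor by which learning lengthens this time. Inequality \eqref{eq:weight} explains the Kantorovich constant. During a period with law $Q$, a learner spends a different amount of time per task than the target calls for. That period then enters \eqref{eq:ratio} with a weight that is off by the factor $a(Q)$.

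The system of Section \ref{sec:cloud} has $T_{max}/T_{min}=1+p$. As $p\to1/2$ and $\theta^*-\gamma\to0$, Theorem \ref{thm:price}b shows that Algorithm 1 retains at least $24/25$ of the offline exponent in the limit. No consistent algorithm can guarantee more. Take $p=1/2-3b$ and $\gamma=2+b$ with $b\downarrow0$. Let $w=2/5$, and let $Q_1$ and $Q_2$ be Bernoulli with parameters $1/2$ and $1/2-b$. Then $V(Q_1)=-3b/2$ and $M_{Q_2}(\gamma)=b$, so the triple is feasible. Its cost is asymptotic to $12b^2$, while $\Ioff\sim12.5b^2$.

\section{Conclusion}

This paper determines the best shortfall exponent of a consistent algorithm for renewal optimization with bounded decision sets. The exponent is set by histories with two phases, the first of which draws the learner away from the target. It can be attained together with the optimal orders of the expected gap. Whenever any consistent algorithm matches the offline exponent, a two-variable algorithm matches it without knowing the distribution or the target. Otherwise the worst case loss is exactly a factor of $\kappa$ in general and $(1+\kappa)^2/(4\kappa)$ for targets near the optimum.

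One constant is left open. For algorithms that do not know the target, and for targets far from the optimum, we have shown only that the best guaranteed fraction of $\Ioff$ lies between $1/\kappa^2$ and $1/\kappa$.

\end{document}
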